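# EML Trees Without Constants: Universal Approximation at the Price of an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The function $\operatorname{EML}(u,v)=e^u-\operatorname{Log}v$ generates the elementary functions once the constant $1$ is supplied, and trees of six-parameter EML atoms are universal approximators. We determine what happens when both the parameters and the constant are removed. Exact expressivity is lost: no such tree is constant, and no two different trees in one variable agree on an interval. Approximation survives. For every rational polynomial other than a coordinate, the least depth needed for accuracy $\varepsilon$ in $W^{k,\infty}$ is $\log^*(1/\varepsilon)+O(1)$, where $\log^*$ is the iterated logarithm. The lower bound is unconditional and allows complex intermediate values. We also show that these trees approximate the unit ball of $W^{s,\infty}$ with asymptotically optimal depth.

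## 1 Introduction

A universal approximation theorem for a compositional model invites the question of which ingredients of the model are needed. In Boolean logic the answer is extreme: NAND gates suffice, with nothing but variables at the leaves.

Odrzywołek [1] proposed a continuous counterpart,
$$\operatorname{EML}(u,v)=e^u-\operatorname{Log}v,\tag{1}$$
and showed that it generates the functions of a scientific calculator when the leaves may also carry the constant $1$. Germany, Abdo and Bakarji [2] developed an approximation theory for it. They allow only variables at the leaves, and compensate with atoms $ae^{bu+c}+d\ln(ev+f)$ that have six real parameters each. With $O(N^d)$ atoms they approximate functions in $W^{s,\infty}$ to accuracy $O(N^{k-s}\ln^kN)$ in $W^{k,\infty}((0,1]^d)$. They ask whether fewer parameters would do, and whether such guarantees hold for (1) itself.

Both models have a source of constants. In [1], the identity $\operatorname{Log}1=0$ is what separates the two halves of (1). In [2], a vanishing parameter does the same job. The later survey [3, §3.2] describes the distinguished constant as troublesome and apparently unavoidable, and passes to ternary operators to dispense with it. We study the extreme case of the question in [2], with no parameters and no constant.

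Identities between exponential terms were studied in [4, 5]. Our independence argument is in the tradition of Risch's structure theorem [6] and rests on Ax's theorem [7]. Lower bounds for nonzero exp-log *numbers* are the subject of the witness conjectures [8]. We need no such conjecture, because our expressions turn out never to be constant. The use of effective algebra to bound derivatives along a polynomial vector field has precedents such as [9]. The cost of approximation by circuits over a fixed finite basis was studied by Gashkov [10], and a recent density theorem for two fixed functions and addition is [11]. We know of no earlier upper or lower bound for EML trees without constants.

Our results are as follows.

- We show that the depth needed to approximate a rational polynomial other than a coordinate is $\log^*(1/\varepsilon)$, up to an additive constant (Theorem 1). The size is $\Theta(\log^*(1/\varepsilon))$.
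- We prove a sharp separation theorem for constant-free trees (Theorem 2). It implies that they satisfy no identities in one variable and never produce a constant.
- We obtain the universal approximation theorem of [2] without parameters or constants, and with the optimal leading term in the depth (Corollary 1).

## 2 Approximation by Pure Trees

A *pure tree* is a binary tree with the atom (1) at every internal node and one of the variables $x_1,\dots,x_d$ at every leaf. A *vanilla tree* may also have the constant $1$ at its leaves. The size of a tree is its number of atoms, and a leaf has depth $0$.

A tree is *defined* at a point if none of its logarithms receives the argument $0$ there. It is *real* on a set if all these arguments are positive throughout the set. Our constructions use real trees, while our lower bounds also apply to complex evaluation with the principal branch.

Put
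$$\operatorname{tow}(0)=1,\qquad \operatorname{tow}(m+1)=e^{\operatorname{tow}(m)},\qquad \log^*y=\min\{m:\operatorname{tow}(m)\ge y\}.$$
Let $D_k(f,\varepsilon)$ and $S_k(f,\varepsilon)$ be the least depth and the least size of a pure tree $T$ that is real on $(0,1]^d$ and satisfies $\|f-T\|_{W^{k,\infty}((0,1]^d)}\le\varepsilon$. We use the half-open cube of [2], since no pure tree containing an atom is defined at the origin.

### 2.1 Statement of the Theorems

**Theorem 1 (The price of the constant).** *Let $k\ge0$, and let $f\in\mathbb Q[x_1,\dots,x_d]$ be different from $x_1,\dots,x_d$. As $\varepsilon\to0$,*
$$D_k(f,\varepsilon)=\log^*(1/\varepsilon)+O(1),\qquad S_k(f,\varepsilon)=\Theta\big(\log^*(1/\varepsilon)\big),$$
*with constants depending on $f$ and $k$. The upper bounds hold for every $f$ computed by a vanilla tree that is real on $[0,1]^d$.*

The lower bounds come from the following statement in one variable.

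**Theorem 2 (Separation).** *Let $J\subset(0,\infty)$ be a compact interval of positive length.*

*(a) There is a constant $C$ with the following property. For every $D$, there is a point of $J$ at which all pure trees of depth at most $D$ are defined and any two different ones differ by at least $1/\operatorname{tow}(D+C)$.*

*(b) Let $f$ be bounded on $J$ and satisfy $Q(x,e^x,\ln x,f(x))=0$ for some nonzero complex polynomial $Q$. There is a constant $C$ such that every pure tree $T$ of depth $D\ge2$ satisfies*
$$|T(x)-f(x)|\ge\frac1{\operatorname{tow}(D+C)}$$
*at some point $x\in J$ where it is defined.*

### 2.2 Outline of the Proof

For the upper bound, observe that the logarithm in (1), although it cannot be switched off, can be made negligible: $\ln(e^u-\ln v)$ is very close to $u$ when $u$ is large. A pure tree of depth $m$ produces values of order $\operatorname{tow}(m)$. From these we build an approximate logarithm, an approximate subtraction, a tiny positive function, and finally the constant $1$ (Appendix B).

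The lower bound must exclude every better cancellation. It starts from the formula
$$\operatorname{EML}(\operatorname{EML}(u,v),w)=\frac{\exp(e^u)}{v}-\operatorname{Log}w.\tag{2}$$
By (2), every pure tree is a finite continued fraction in the quantities $x$, $e^x$, $\operatorname{Log}w$ and $\exp(e^u)$. If these are treated as indeterminates, different continued fractions have different zeros. Together with Ax's theorem, this shows that the quantities are in fact algebraically independent (Appendix C).

These quantities and their reciprocals solve a polynomial differential system with integer coefficients. The independence proof applies to *every* solution of that system, whatever its constants of integration. We may therefore minimize over all bounded initial values instead of estimating particular transcendental numbers, and effective real algebra bounds this minimum from below. An induction shows that each level of the tree costs only one more exponential (Appendix D).

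### 2.3 Corollaries and Remarks

**Corollary 1 (Universal approximation in $W^{k,\infty}$).** *Let $0\le k<s$ be integers, and let $\mathcal B$ be the unit ball of $W^{s,\infty}([0,1]^d)$. As $\varepsilon\to0$,*
$$\sup_{f\in\mathcal B}D_k(f,\varepsilon)=\frac d{s-k}\log_2\frac1\varepsilon+O\Big(\log\log\frac1\varepsilon\Big),$$
$$c\,\varepsilon^{-d/(s-k)}\le\sup_{f\in\mathcal B}S_k(f,\varepsilon)\le C\,\varepsilon^{-d/(s-k)}\log\frac1\varepsilon\,\log^*\frac1\varepsilon .$$
*For each $f$, one tree attains both upper bounds.*

The proof is in Appendix F. The next corollary shows that no target is approximated at a uniformly better rate than the one in Theorem 1, unless it is itself a pure tree.

**Corollary 2.** *Let $f$ be any bounded function on $J$ that is not computed by a pure tree. Let $e_D$ be its least uniform distance from a pure tree of depth at most $D$ defined on $J$. Then $e_D\ge1/\operatorname{tow}(D+C)$ for infinitely many $D$, where $C$ depends only on $J$.*

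*Proof.* The sequence $e_D$ is positive and nonincreasing, so the claim is clear if it is eventually constant. Otherwise $e_{D+1}<e_D$ infinitely often. For such $D$, the two minimizing trees are different and within $2e_D$ of each other. Apply Theorem 2(a) at depth $D+1$. ∎

**Remark 1.** Since $J$ is arbitrary in Theorem 2, no pure tree is constant on an interval, and no two different pure trees in one variable agree on an interval. Thus the constant in [1] is indispensable for exact representation, and the non-uniqueness of representations noted in [2] disappears for these trees.

**Remark 2.** Theorem 2(a) is sharp up to the value of $C$. The trees $\mathbf 1_m$ and $\mathbf 1_{m+1}$ of Lemma 5 have depth at most $m+11$, and for large $m$ they differ by at most $2/\operatorname{tow}(m)$ on $(0,1]$.

**Remark 3.** The conclusion of Theorem 1 also holds for $e^x$ and $\tanh x$, by the same proof. It therefore covers both kinds of building block in [2], polynomials and the hyperbolic tangent.

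## 3 Discussion

For approximation, the number of parameters per atom in [2] can be reduced from six to zero without restoring the constant $1$. The exact blocks of that paper then become impossible, and their approximate replacements cost $\log^*(1/\varepsilon)+O(1)$ levels. These are statements about expressivity. Our trees have very large intermediate values, and we do not propose them for floating-point evaluation.

Several questions remain open. We have not determined the leading constant in the size in Theorem 1, nor closed the logarithmic gap in the size in Corollary 1. For a general vanilla target, our lower bound holds only for infinitely many depths. Finally, Theorem 2 concerns the operator (1), and does not exclude another analytic binary operator that is exactly complete without constants.

## A Notation and Useful Lemmas

We abbreviate $\operatorname{EML}(u,v)$ to $\langle u,v\rangle$, and write $\exp^{\circ c}$ for the $c$-fold iterate of $\exp$. The letters $c,C$ denote positive constants that may change from line to line. We use three published results.

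**Lemma 1 (Ax [7]).** *Let $f_1,\dots,f_n$ be holomorphic germs in one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(f_1,\dots,f_n,e^{f_1},\dots,e^{f_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.*

**Lemma 2 (Gabrielov [12]).** *Let a polynomial $F$ and a polynomial vector field $\xi$ on $\mathbb C^n$ have degree at most $\delta$, and let $\xi(p)\ne0$. Along the trajectory through $p$, either $F$ vanishes identically or its order of vanishing at $p$ is at most $(2n\delta)^{Cn}$, with $C$ absolute.*

**Lemma 3 (Jeronimo, Perrucci and Tsigaridas [13]).** *Let a compact subset of $\mathbb R^n$, $n\ge2$, be defined by $m$ polynomial equations and non-strict inequalities, and let the polynomial $g$ be positive on it. Suppose that all these polynomials have degree at most an even number $\delta$ and integer coefficients bounded by $H\ge2n+2m$. Then $g\ge(16H\delta^n)^{-n2^n\delta^n}$ on the set.*

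## B Required Building Blocks

### B.1 Arithmetic with the Constant 1

We start from the following identities, which are essentially those of [1]. For $p>0$ and $v\in\mathbb R$,
$$e^v=\langle v,1\rangle,\qquad \ln p=\langle1,\langle\langle1,p\rangle,1\rangle\rangle,\qquad p-v=\langle\ln p,e^v\rangle,$$
$$-v=(e-1)-\big(e-(1-v)\big),\qquad p+v=p-(-v).$$
Each is a real vanilla block that uses each operand once.

**Lemma 4.** *Addition and multiplication of real numbers, and division by a positive number, are computed by real vanilla blocks of bounded size, which may repeat their operands. An integer with at most $b\ge2$ binary digits is computed by a real vanilla tree of size $O(b)$ and depth $O(\log b)$.*

*Proof.* Since $e^{-u}+u\ge1$, the formula
$$u+v=-\big(e^{-u}-((e^{-u}+u)+v)\big)$$
uses only the blocks above. Products and quotients of positive numbers follow by taking logarithms. Signed factors are handled by writing $u=e^u-(e^u-u)$ as a difference of positive numbers.

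The maps $n\mapsto1+n$ and $n\mapsto\exp(\ln2+\ln n)$ use $n$ once. Hence a positive integer $i$, and then $i\ln2$, has a tree of size $O(\log(2i))$. Split a positive $b$-digit integer as
$$\exp(i\ln2+\ln a)+a',\qquad i=\lfloor b/2\rfloor,$$
where $a$ and $a'$ are its two halves and zero parts are omitted. Each half is used once. The size satisfies $S(b)\le S(\lceil b/2\rceil)+S(\lfloor b/2\rfloor)+O(\log b)$, so $S(b)=O(b)$. The depth satisfies $D(b)\le\max\{D(\lceil b/2\rceil),O(\log b)\}+O(1)$, so $D(b)=O(\log b)$. ∎

### B.2 The Constant 1

**Lemma 5.** *There are pure trees $\mathbf 1_m$ in one variable, of depth $m+10$ and size $O(m)$, with the following property. For each $k$ and all sufficiently large $m$, the tree $\mathbf 1_m$ is real on $(0,1]$ and*
$$\|\mathbf 1_m-1\|_{W^{k,\infty}((0,1])}\le1/\operatorname{tow}(m).$$

*Proof.* **Step 1. A large function.** Put $y=\langle x,x\rangle=e^x-\ln x\ge2$ and $\ell=\ln y$. Define
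$$\operatorname{Ex}(v)=\langle v,y\rangle=e^v-\ell,\qquad u_0=y,\qquad u_{m+1}=\operatorname{Ex}(u_m).$$
By induction, $u_m\ge y\ge\ell$ and $u_{m+1}\ge e^{u_m}-u_m\ge e^{u_m}/2$. It follows that $u_m\ge\operatorname{tow}(m)+1$, and that $u_m\ge1/x$ for $m\ge1$.

Fix $k\ge1$. For $m\ge1$, let $\kappa_m$ be the least exponent such that $|u_m^{(i)}|\le u_m^{\kappa_m}$ on $(0,1]$ for all $i\le k$. The derivatives of $\ell$ up to order $k$ are $O(x^{-k})$, and $u_1=e^{e^x}/x-\ell$, so $\kappa_1$ is finite. The chain rule gives $|u_{m+1}^{(i)}|\le u_{m+1}^{C}u_m^{k\kappa_m}$, with $C$ depending only on $k$. Hence
$$\kappa_{m+1}\le C+k\kappa_m\sup_{(0,1]}\frac{\ln u_m}{\ln u_{m+1}}.$$
The supremum tends to zero, so the sequence $\kappa_m$ is bounded.

**Step 2. Bookkeeping.** Write $u=u_m$ and $g=\exp(e^u)$. Call a function $\varphi$, depending on $m$, *moderate* if for each $k$ there is a $C$ such that $|\varphi^{(i)}|\le u^C$ for all $i\le k$ and all large $m$. Call it *small* if $e^u\varphi$ is moderate.

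The moderate functions form a ring, which contains
$$u,\quad\ell,\quad\ln\ell,\quad e^{e^x},\quad e^{-u},\quad e^{2u}/g.$$
The small functions form an ideal in this ring. For large $m$, a small function and its first $k$ derivatives are bounded by
$$u^Ce^{-u}\le1/\operatorname{tow}(m).\tag{3}$$
If $H$ is smooth near $0$, $H(0)=0$ and $\varphi$ is small, then $H(\varphi)$ is small. To see this, write $H(t)=tH_1(t)$ and note that $H_1(\varphi)$ is moderate.

**Step 3. Approximate subtraction.** Define
$$\operatorname{Ln}(A)=\langle u,\operatorname{Ex}(\langle u,A\rangle)\rangle=e^u-\ln(g/A-\ell),\qquad \operatorname{Sub}(A,B)=\langle\operatorname{Ln}(A),\operatorname{Ex}(B)\rangle.$$
These blocks are real when $A>0$, $A\ell<g$ and $\ell e^{-B}<1$. In that case
$$\operatorname{Sub}(A,B)=A-B+\frac{A^2\ell}{g-A\ell}-\ln(1-\ell e^{-B}).\tag{4}$$

**Step 4. The tree.** Put
$$z=\operatorname{Sub}(u,u),\qquad A=\langle z,z\rangle,\qquad B=\langle\langle x,\operatorname{Ex}(u)\rangle,z\rangle,\qquad \mathbf 1_m=\operatorname{Sub}(A,B).$$
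By (4), $z=\ell e^{-u}(1+\varphi)$ with $\varphi$ small. Thus $z$ is positive and small, and $\ln z$ is moderate. We have
$$A=e^z-\ln z\ge2,\qquad B=\beta-\ln z,\qquad\text{where }\ \beta=\frac{e^{e^x}}{e^u-\ell}\ \text{ is small}.$$
Therefore $A$ is moderate, and the functions $A\ell/g$, $\ell e^{-B}=\ell ze^{-\beta}$ and $A-B-1=e^z-1-\beta$ are small. So the tree is real for large $m$, and $\mathbf 1_m-1$ is small by (4). The estimate follows from (3).

The trees $u$, $z$, $A$, $B$ and $\mathbf 1_m$ have depths $m+1$, $m+5$, $m+6$, $m+6$ and $m+10$. The last consists of boundedly many copies of $u$, which has size $2m+1$, and boundedly many other atoms. ∎

## C Algebraic Independence

Let $\mathcal T_j$ be the set of pure trees in $x$ of depth at most $j$, with $\mathcal T_{-1}=\emptyset$. Then $|\mathcal T_j|=1+|\mathcal T_{j-1}|^2<2^{2^j}$.

### C.1 Trees as Continued Fractions

Introduce indeterminates $x$ and $X$, and two indeterminates $L_v,G_v$ for each tree $v$. The symbols $X$, $L_v$ and $G_v$ stand for $e^x$, $\operatorname{Log}v$ and $\exp(e^v)$. Put
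$$Y_j=\big(x,\ X,\ (L_v,G_v)_{v\in\mathcal T_{j-1}}\big),\qquad K_j=\mathbb C(Y_j).$$
For $t\in\mathcal T_j$, define elements $[t]$ and $E_t$ of $K_j$, standing for $t$ and $e^t$, by
$$[x]=x,\qquad E_x=X,\qquad[\langle u,v\rangle]=E_u-L_v,\qquad E_{\langle u,v\rangle}=G_u/[v].\tag{5}$$

**Lemma 6.** *The rational functions $[t]$ are well defined, nonconstant and pairwise distinct. Moreover:*

*(a) If a finite product $\prod_t[t]^{b_t}$, with $b_t\in\mathbb Z$, is a constant times a Laurent monomial in $X$ and the $G_v$, then all $b_t$ vanish.*

*(b) The elements $1$, $x$, $L_v$, $E_v$, where $v$ ranges over all trees, are linearly independent over $\mathbb C$.*

*(c) If $t$ has depth at least $2$, then $[t]$ is transcendental over $\mathbb C(x,X,L_x)$.*

*Proof.* Let $\mathbb F$ be the field generated over $\mathbb C$ by all $L_v$ and $G_v$. Call $x$ and the trees $\langle x,w\rangle$ *basic*. Their rational functions are $x$ and $X-L_w$. Every other tree has the form $t=\langle\langle u,t'\rangle,w\rangle$, and we call $t'$ its *tail*.

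Passing repeatedly to tails gives a sequence $t=t_0,t_1,\dots,t_r$ with $t_r$ basic and
$$[t_{i-1}]=\frac{G_{u_i}}{[t_i]}-L_{w_i},\qquad1\le i\le r.$$
Hence $[t]$ is a nonconstant Möbius function over $\mathbb F$ of one of the variables $x$ and $X$. In particular, (5) never divides by zero. The function $[t]$ vanishes exactly where $[t_r]=\sigma_r$, with
$$\sigma_0=0,\qquad\sigma_i=\frac{G_{u_i}}{L_{w_i}+\sigma_{i-1}}.$$
So its only zero is a simple zero along the prime
$$\pi_t=x-\sigma_r\quad(\text{if }t_r=x),\qquad\pi_t=X-L_w-\sigma_r\quad(\text{if }t_r=\langle x,w\rangle)$$
of $\mathbb F[x,X]$. Its only pole is along $\pi_{t_1}$, and there is none if $t$ is basic.

We claim that $\pi_t$ determines $t$. Expand $\sigma_i$ as a power series in the $G_v$. For $i\ge1$, it has constant term $0$ and linear part $G_{u_i}/L_{w_i}$. Thus $\pi_t$ determines $t_r$ and $\sigma_r$. If $\sigma_r=0$, then $r=0$. Otherwise $\sigma_r$ determines $u_r$ and $w_r$, hence $\sigma_{r-1}$, and we continue. This proves the claim, and the $[t]$ are therefore distinct.

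(a) Suppose some $b_t\ne0$, and choose such a $t$ with $r$ maximal. Only trees with tail $t$ have a pole along $\pi_t$, and these do not occur in the product. So the product has order $b_t$ along $\pi_t$. A monomial has order $0$ there, because $\pi_t\ne X$. This is a contradiction.

(b) By (5),
$$\sum_tc_tE_t=c_xX+\sum_v\frac{\sum_uc_{\langle u,v\rangle}G_u}{[v]}.$$
In a linear relation, only the summand indexed by $v$ can have a pole along $\pi_v$. Its numerator must therefore vanish, so every $c_{\langle u,v\rangle}$ is zero. The remaining elements $1,x,X,L_v$ are independent.

(c) If $t$ has depth at least $2$, then $\pi_t$ involves some $G_u$, or some $L_w$ with $w\ne x$. Hence $[t]\notin\mathbb C(x,X,L_x)$. This field is algebraically closed in its purely transcendental extension $\mathbb F(x,X)$. ∎

### C.2 The Differential System

Adjoin to $Y_j$ the coordinates $\tilde X$ and $\tilde G_v,I_v$ for $v\in\mathcal T_{j-1}$. There are then $n_j=3+4|\mathcal T_{j-1}|$ coordinates. Writing $I_v$ for $1/[v]$ in (5) turns $[t]$ and $E_t$, for $t\in\mathcal T_j$, into integer polynomials of degree at most $2$. Let $V_j\subset\mathbb C^{n_j}$ be defined by
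$$X\tilde X=1,\qquad G_v\tilde G_v=1,\qquad[v]I_v=1\qquad(v\in\mathcal T_{j-1}).$$
Through these equations, every polynomial on $\mathbb C^{n_j}$ defines an element of $K_j$.

Define a vector field $\xi$, by recursion on the depth of $v$, through $\xi x=1$, $\xi X=X$, $\xi\tilde X=-\tilde X$ and
$$\xi L_v=I_v\,\xi[v],\qquad\xi I_v=-I_v^2\,\xi[v],\qquad\xi G_v=G_v\,\xi E_v,\qquad\xi\tilde G_v=-\tilde G_v\,\xi E_v.$$
It vanishes nowhere and preserves $V_j$. Its components on $\mathbb C^{n_j}$ are integer polynomials of degree at most $3j+1$, whose coefficients have absolute values summing to at most $3^j$. We parametrize trajectories by $x$.

**Lemma 7.** *Along every trajectory germ of $\xi$ in $V_j$, the functions $Y_j$ are algebraically independent over $\mathbb C$.*

*Proof.* Let $\mathcal E_j$ be the family consisting of $x$ and the $L_v,E_v$ with $v\in\mathcal T_{j-1}$. It has $|Y_j|-1$ members. By the differential equations, their exponentials along a trajectory are nonzero constant multiples of $X$, $[v]$ and $G_v$. By Lemma 1, it therefore suffices to show that $\mathcal E_j$ is linearly independent over $\mathbb Q$ modulo constants. This is clear for $j=0$.

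Assume the lemma for $j$, and take a trajectory in $V_{j+1}$. Its projection is a trajectory in $V_j$, so we may identify $K_j$ with a field of germs. Suppose that
$$ax+\sum_{v\in\mathcal T_j}(b_vL_v+c_vE_v)\quad\text{is constant},\tag{6}$$
with integer coefficients. Let $\lambda=\sum b_vL_v$, summed over the trees of depth exactly $j$. Then $\lambda\in K_j$ by (6). Also $e^\lambda\in K_j$, since it is a constant multiple of $\prod[v]^{b_v}$ over the same trees.

The field $K_j$ has transcendence degree $|\mathcal E_j|+1$. By Lemma 1, the family obtained by adding $\lambda$ to $\mathcal E_j$ is dependent modulo constants. The family $\mathcal E_j$ itself is independent, by Lemma 6(b). Hence a nonzero integer multiple of $\lambda$ equals an integer combination of $\mathcal E_j$ plus a constant.

Exponentiating this equation and applying Lemma 6(a) gives $b_v=0$ for every $v$ of depth $j$. Now (6) is a relation in $K_j$, and it is trivial by Lemma 6(b). ∎

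## D Proof of Theorem 2

Fix an integer $q\ge2$, which in part (b) will depend on $Q$. Call a quantity depending on $j$ *tame* if it is at most $\exp^{\circ c}(j)$, with $c$ depending only on $q$. Sums, products and exponentials of tame quantities are tame, and so are $|\mathcal T_j|$ and $n_j$.

Call a polynomial $F$ on $\mathbb C^{n_j}$ *admissible* if $F=\sum_{i=1}^M\alpha_iF_i$, where

- $M\le q$ and $\sum|\alpha_i|^2=1$;
- the $F_i$ are integer polynomials whose degrees and coefficients are bounded by $q$;
- the $F_i$ are linearly independent as elements of $K_j$.

**Step 1. Some derivative is not too small.** We show that there are tame $\mu$ and $\Lambda$ such that, for all admissible $F$, all $R\ge2$ and all $p\in V_j$ with $\|p\|_\infty\le R$,
$$\max_{0\le i\le\mu}|\xi^iF(p)|\ge R^{-\Lambda}.\tag{7}$$

By Lemma 7, $F$ does not vanish identically on any trajectory in $V_j$. Lemma 2 then gives a tame $\mu$ such that
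$$g(p,\alpha)=\sum_{i=0}^{\mu}|\xi^iF(p)|^2>0$$
for every $p\in V_j$ and every unit vector $\alpha$. For fixed $F_1,\dots,F_M$, the function $g$ is an integer polynomial in the real and imaginary parts of $(p,\alpha)$, with tame degree and tame coefficients. Apply Lemma 3 on the compact set
$$p\in V_j,\qquad|p_\nu|^2\le\lceil R\rceil^2\ \ (1\le\nu\le n_j),\qquad\sum|\alpha_i|^2=1.$$
The numbers of variables and constraints are tame, and $H$ is at most a tame multiple of $R^2$. This proves (7).

**Step 2. A disc on which nothing is too small.** Let $U$ be a disc with real center $a$ and radius in $[1/R,1]$. Take a tame number of trajectories $\gamma:U\to V_j$ with $\|\gamma\|_\infty\le R$, and a tame number of admissible polynomials $F$. We claim that there are a tame $\Lambda'$ and a disc $U'\subset U$, with real center $a'$ and radius at least $R^{-\Lambda'}$, such that each function $\varphi=F\circ\gamma$ satisfies
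$$|\varphi(a')|\ge R^{-\Lambda'},\qquad\Big|\frac{\varphi(x)}{\varphi(a')}-1\Big|\le\frac12\quad(x\in U').\tag{8}$$

Put $\eta=R^{-\Lambda}$. By (7), each $\varphi$ has an order $i\le\mu$ with $|\varphi^{(i)}(a)|\ge\eta$. On the concentric disc of half the radius, Cauchy's estimates bound all derivatives of order at most $\mu+1$ by a tame power of $R$. So there is a length $\rho$, the reciprocal of a tame power of $R$ and at most a quarter of the radius, such that
$$\operatorname{Re}\big(\theta\varphi^{(i)}\big)\ge\eta/2\quad\text{on }[a,a+\rho].$$
Here $\theta$ is a number of modulus one depending on $\varphi$.

Place equally spaced points in $[a,a+\rho]$, with spacing $h$. Choose their number tame and greater than $\mu$ times the number of functions $\varphi$. At any $i+1$ of these points, the divided difference of $\operatorname{Re}(\theta\varphi)$ is at least $\eta/(2\,i!)$, by the mean value theorem. It is also at most $(i+1)h^{-i}$ times the largest value of $|\varphi|$ at those points. Consequently, the inequality
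$$|\varphi|<\frac{\eta h^\mu}{2(\mu+1)!}$$
holds at no more than $\mu$ grid points. At some grid point $a'$ it therefore fails for every $\varphi$. This gives the first part of (8). The bound on $\varphi'$ gives the second, after enlarging $\Lambda'$. None of the tame exponents depends on $R$.

**Step 3. Induction on the depth.** Suppose that all trees in $\mathcal T_{j-1}$ are defined and nonzero at $x\in J$. Let $p_j(x)\in V_j$ be the point with
$$X=e^x,\qquad L_v=\operatorname{Log}v(x),\qquad G_v=\exp(e^{v(x)}).$$
Then each $t\in\mathcal T_j$ is defined at $x$. By (5), $t(x)=[t](p_j(x))$ and $e^{t(x)}=E_t(p_j(x))$.

Put $\tau_j=\operatorname{tow}(j+C_0)$ and $R_j=\tau_j^{1/3}$. Since $\operatorname{tow}(j)\ge j$, any given tame sequence $\Lambda_j$ satisfies $\Lambda_j\le\ln\tau_j$ for all $j$, once $C_0$ is large. For large $C_0$ we thus have
$$R_j^{\Lambda_j}\le R_{j+1},\qquad\exp(R_j^2)\le R_{j+1}\qquad(j\ge0).\tag{9}$$

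We construct discs $U_j$ with real centers, and families $\Gamma_j$ of trajectories $U_j\to V_j$, such that:

1. the radius of $U_j$ lies in $[1/R_j,1]$, and its real diameter lies in $J$;
2. $|\Gamma_j|\le3^{|\mathcal T_{j-1}|}$, and $\|\gamma\|_\infty\le R_j$ for all $\gamma\in\Gamma_j$;
3. for each real $x\in U_j$, the point $p_j(x)$ exists and equals $\gamma(x)$ for some $\gamma\in\Gamma_j$.

For $j=0$, take a small disc about the midpoint of $J$ and the single trajectory $(x,e^x,e^{-x})$, enlarging $C_0$ if necessary.

Given $U_j$ and $\Gamma_j$, apply Step 2 to the polynomials $[v]$ with $v$ of depth $j$. These are admissible by Lemma 6. Let $U_{j+1}=U'$. Extend each $\gamma\in\Gamma_j$ by the new coordinates
$$I_v=1/\varphi_v,\qquad G_v=\exp(E_v\circ\gamma),\qquad\tilde G_v=1/G_v,$$
$$L_v=\operatorname{Log}\varphi_v(a')+\operatorname{Log}\frac{\varphi_v}{\varphi_v(a')}+2\pi\mathrm i\,\nu_v,$$
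where $\varphi_v=[v]\circ\gamma$. We take all choices of $\nu_v\in\{-1,0,1\}$.

By (8), these extensions are holomorphic trajectories in $V_{j+1}$. At each real point, one of the three choices of $L_v$ is the principal logarithm of $\varphi_v$, which gives property 3. The coordinates $I_v$ and $L_v$, and the reciprocal of the new radius, are bounded by a tame power of $R_j$. The coordinates $G_v$ and $\tilde G_v$ are bounded by $\exp(R_j^2)$. Properties 1 and 2 now follow from (9).

**Step 4. Conclusion.** For (a), apply Step 2 to $U_D$, $\Gamma_D$ and all differences $[t]-[t']$ of distinct trees in $\mathcal T_D$. They are admissible by Lemma 6. By property 3, (8) and (9),
$$|t(a')-t'(a')|\ge R_D^{-\Lambda'}\ge1/\operatorname{tow}(D+C_0+1).$$

For (b), normalize the coefficient vector of $Q$ to have Euclidean norm one. By Lemma 6(c), the monomials in $x,X,L_x,[T]$ are linearly independent. Hence $Q(x,X,L_x,[T])$ is admissible, for a $q$ that depends only on $\deg Q$. The same argument gives a point $x\in J$ with
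$$|Q(x,e^x,\ln x,T(x))|\ge1/\operatorname{tow}(D+C_0+1).$$
If $|T(x)-f(x)|\le1$, the left side is at most $C|T(x)-f(x)|$, because $f$ is bounded and $Q(x,e^x,\ln x,f(x))=0$. This proves (b). ∎

## E Proof of Theorem 1

**Step 1. Upper bounds.** Let $f$ be computed by a vanilla tree that is real on $[0,1]^d$. By Lemma 4, this includes every rational polynomial. Let $T(x;w)$ be obtained by writing a new variable $w$ at every leaf labeled $1$. The tree $T(x;w)$ is real and analytic in a neighborhood of $[0,1]^d\times\{1\}$.

For large $m$, the pure tree $T(x;\mathbf 1_m(x_1))$ is therefore real on $(0,1]^d$. By Lemma 5 and the chain rule, its $W^{k,\infty}$ distance from $f$ is at most $C/\operatorname{tow}(m)$. It has depth at most $m+O(1)$ and size $O(m)$. Take $m=\log^*(1/\varepsilon)+O(1)$.

**Step 2. Lower bounds.** The pure trees of depth at most $1$ are $x_i$ and $e^{x_i}-\ln x_j$, and none equals the polynomial $f$. So for small $\varepsilon$, an approximant $T$ has depth $D\ge2$. Its restriction $T(x,\dots,x)$ to the diagonal is a pure tree in one variable of the same depth, and $f(x,\dots,x)$ is a polynomial.

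By continuity, the error bound holds at every point of the diagonal. Theorem 2(b), with $J=[1/2,1]$, gives $\varepsilon\ge1/\operatorname{tow}(D+C)$. Hence $D\ge\log^*(1/\varepsilon)-C$. The size of a tree is at least its depth. ∎

## F Proof of Corollary 1

Constants in this appendix depend on $d$ and $s$. Let $f\in\mathcal B$, and let $N$ be large.

**Step 1. A rational approximant.** For $j\in\{0,\dots,N\}^d$, let $p_j$ be the Taylor polynomial of $f$ of degree $s-1$ at $j/N$, with its monomial coefficients rounded to multiples of $N^{-s}$. These coefficients are bounded. Using weights of Shepard type [14], put
$$\omega_j=(1+|Nx-j|^2)^{-(s+d)},\qquad W=\sum_j\omega_j,\qquad r=\frac1W\sum_jp_j\omega_j.$$
On the cube we have $c\le W\le C$. For $|\beta|\le k$,
$$|\partial^\beta(f-p_j)|\le CN^{|\beta|-s}(1+|Nx-j|)^s,\qquad|\partial^\beta\omega_j|\le CN^{|\beta|}\omega_j.$$
The Leibniz rule gives $\|f-r\|_{W^{k,\infty}}\le CN^{k-s}$.

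All these rational functions extend holomorphically to a complex neighborhood $\Omega$ of the cube of width $c/N$. On $\Omega$ we have $\sum|\omega_j|\le C$, $|p_j|\le C$ and $|W|\ge c$.

**Step 2. Adding $2^h$ terms in depth $h$.** Let $h=\lceil d\log_2(N+1)\rceil$. Label the root of the complete binary tree of depth $h$ by $0$, and label the other nodes downwards using
$$0=\langle0,e\rangle,\qquad1=\langle0,1\rangle,\qquad e=\langle1,1\rangle.$$
Let $a$ be the vector of leaf labels, and let $\Phi$ be the output as a function of the leaves. Then $\Phi(a)=0$ and $\lambda_i:=\partial_i\Phi(a)=\pm e^{n_i}$, with integers $|n_i|\le h$.

Within complex distance $1/2$ of its labeled inputs, each atom is $7$-Lipschitz in the maximum norm. Hence $\Phi$ is holomorphic and bounded by $1$ on the polydisc of radius $7^{-h}$ about $a$. For $|w_i|\le C$ and $0<\delta\le c(7e)^{-h}$, Cauchy's estimate in $\delta$ gives
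$$\Big|\frac1\delta\,\Phi\big((a_i+\delta w_i/\lambda_i)_i\big)-\sum_iw_i\Big|\le C(7e)^{2h}\delta.$$
Choose $\delta=e^{-M}$, with an integer $M=O(\log N)$ so large that the right side is at most $N^{-s}$.

Apply this to the two lists $(p_j\omega_j)$ and $(\omega_j)$, padded with zeros, and divide the two outputs. The quotient is within $CN^{-s}$ of $r$ on $\Omega$. By Cauchy's estimates, it is within $CN^{k-s}$ of $r$ in $W^{k,\infty}$.

Each input of $\Phi$ is obtained from the variables and from integers with $O(\log N)$ digits by boundedly many arithmetic operations and exponentials. By Lemma 4, the quotient is computed by a vanilla tree $T$, real on $[0,1]^d$, with
$$\operatorname{Depth}(T)\le d\log_2N+O(\log\log N),\qquad\operatorname{Size}(T)=O(N^d\log N).$$

**Step 3. Removing the constant.** The tree $T$ is assembled from blocks of bounded size. Their operands have modulus at most $N^C$, and those required to be positive are at least $N^{-C}$. Inside a block, every logarithm receives such a positive operand, an exponential, or a quantity bounded below by an absolute positive constant. So all node values, their exponentials, and the reciprocals of all arguments of logarithms are bounded by some $B=\exp^{\circ C}(N)$.

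Each atom is then $CB$-Lipschitz within complex distance $1/(2B)$ of its inputs. In the notation of Appendix E, $T(x;w)$ is therefore holomorphic and bounded by $B+1$ within distance $B^{-O(\log N)}$ of $[0,1]^d\times\{1\}$. It is a real tree at the real points of this neighborhood. On half the neighborhood, its derivatives up to order $k+1$ are at most $\exp^{\circ C'}(N)\le\operatorname{tow}(\log^*N+C')$.

Substituting $w=\mathbf 1_m(x_1)$, with $m=\log^*N+O(1)$, thus changes $T$ by at most $N^{-s}$ in $W^{k,\infty}((0,1]^d)$. It adds $O(\log^*N)$ to the depth and multiplies the size by $O(\log^*N)$. Taking $N=\lceil C\varepsilon^{-1/(s-k)}\rceil$ proves the upper bounds.

**Step 4. Lower bounds.** We use the classical entropy argument [15]. Signed sums of $n^d$ disjoint smooth bumps, of width $1/n$ and height $cn^{-s}$, give $2^{n^d}$ members of $\mathcal B$ at mutual $W^{k,\infty}$ distance at least $cn^{k-s}$. Take $n=\lfloor c'\varepsilon^{-1/(s-k)}\rfloor$, with $c'$ so small that this distance exceeds $2\varepsilon$. These functions then require different approximants.

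There are at most $(4d)^{S+1}$ pure trees of size at most $S$. So one of the functions requires size $S\ge c\,\varepsilon^{-d/(s-k)}$, and hence depth at least
$$\log_2S\ge\frac d{s-k}\log_2\frac1\varepsilon-O(1).\qquad∎$$
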